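\documentclass[conference,12pt,onecolumn]{ieeeconf}
\usepackage{amsfonts}
\usepackage{amsmath}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf An Elementary Convergence Proof for Policy Gradient in Finite Horizon Constrained Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained control problems with a finite horizon call for policies that change from stage to stage. Guin and Bhatnagar gave a three-timescale actor-critic algorithm that learns such policies, and analyzed it by the ODE method. Their convergence result has three parts, on the critics, the actor and the Lagrange multipliers. We give a self-contained analysis that uses no differential equations. Its tools are the convergence of $L^2$-bounded martingales and one lemma on real sequences. We prove the critic and actor theorems as stated, and the critic theorem also while the other iterates move. We show by an example with one state that the multiplier theorem is false as stated. We prove it under the premises that its original proof uses implicitly, and give a condition on the problem under which those premises hold.
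\end{abstract}

\section{Introduction}

In a Constrained Markov Decision Process (C-MDP), an agent maximizes an expected reward subject to bounds on expected costs \cite{altman}. Actor-critic algorithms that handle the bounds through slowly updated Lagrange multipliers go back to \cite{borkar2005}, and \cite{bl2012} treats them with function approximation. Guin and Bhatnagar \cite{gb} gave such an algorithm for finite horizons. Their main result, Theorems 2--4 of \cite{gb}, is its almost sure convergence. The proof rests on timescale separation \cite{borkar2008}, the Borkar--Meyn stability theorem \cite{bm}, the Kushner--Clark theorem for projected recursions \cite{kc}, and Hirsch's theorem on perturbed trajectories \cite{hirsch}. These are substantial results. The work needed to justify the projected ODE, even on a box, can be seen in \cite{bomi}.

In this paper we dispense with all four, using ideas that have precedents. Vidyasagar \cite{vid} replaces the Borkar--Meyn theorem by martingale and converse Lyapunov arguments. Davis and Drusvyatskiy \cite{dd} introduced the Moreau envelope as a potential for projected stochastic gradient methods, and our inequality \eqref{env} is their estimate with a bias term. Li and Milzarek \cite{lm} obtain almost sure convergence from the envelope when the gradients are unbiased, and \cite{chen} uses it for coupled recursions. Envelopes with different parameters are compared in \cite{diff} to identify the limit points of a reflected process. Biased gradient search is analyzed through chain recurrence in \cite{td}, and our condition on critical values is the customary one \cite{benaim}. Finite-time bounds for three-timescale constrained actor-critic algorithms, with an infinite horizon, appear in \cite{pb}. We know of no other proof of the convergence result of \cite{gb}.

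\subsection*{Our contributions:}
Our theorems carry the same numbers as those of \cite{gb}.
\begin{enumerate}
\item For the critics, one logarithmic potential gives stability, convergence and timescale separation together (Theorem~\ref{th2}).
\item For the actor, we exclude a non-stationary limit point by tuning the envelope until its value at that point is not a critical value (Theorem~\ref{th3}). This replaces the projected ODE and its perturbation theory.
\item The multiplier theorem cannot be proved in its stated generality, since it is false (Section~\ref{example}). We prove a corrected version (Theorem~\ref{th4}).
\end{enumerate}

\section{The framework and problem formulation}

The state set $S$ and the action set $A$ are finite, and the horizon is $H$. An episode starts at $s_0\sim\beta$. For $h<H$, it continues with $a_h\sim\mu_{\theta_h}(s_h,\cdot)$ and $s_{h+1}\sim p_h(s_h,a_h,\cdot)$. This transition yields a reward $r_h(s_h,a_h,s_{h+1})$ and costs $g_h^{(k)}(s_h,a_h,s_{h+1})$, $k=1,\dots,M$. The terminal reward and costs are $r_H(s_H)$ and $g^{(k)}_H(s_H)$. Write $J(\theta)$ and $S^{(k)}(\theta)$ for the expected total reward and costs under $\theta=(\theta_0,\dots,\theta_{H-1})$. The problem is to maximize $J$ subject to $S^{(k)}\le\alpha^{(k)}$ for all $k$.

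Fix $P<0$. For $\lambda\in[P,0]^M$, the Lagrangian is
\[
L(\theta,\lambda)=J(\theta)+\sum_k\lambda^{(k)}\big(S^{(k)}(\theta)-\alpha^{(k)}\big).
\]
It is the expected sum of the rewards $c_h^\lambda=r_h+\sum_k\lambda^{(k)}\tilde g_h^{(k)}$, where $\tilde g_h^{(k)}=g_h^{(k)}$ for $h<H$ and $\tilde g_H^{(k)}=g_H^{(k)}-\alpha^{(k)}$. Gradients are always taken in $\theta$.

\begin{assumption}\label{a1}
Each $\mu_{\theta_h}(s,a)$ is a positive $C^2$ function of $\theta_h$.
\end{assumption}

Let $d_h^\theta$ be the law of $s_h$. Its support $S_h$ does not depend on $\theta$. Let $Q_h^{\theta,\lambda}(s,a)$ be the expectation of $c_h^\lambda+\dots+c_H^\lambda$ given $s_h=s$ and $a_h=a$. We recall the finite horizon form of the policy gradient theorem \cite{sutton,gb}.

\begin{theorem}\label{th1}
For every baseline $u:S\to\mathbb R$ and every $h<H$,
\[
\nabla_{\theta_h}L(\theta,\lambda)=\sum_{s,a}d_h^\theta(s)\,\nabla_{\theta_h}\mu_{\theta_h}(s,a)\,\big(Q_h^{\theta,\lambda}(s,a)-u(s)\big).
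\]
\end{theorem}
\begin{proof}
$L$ equals the expected reward before stage $h$ plus $\sum_{s,a}d^\theta_h\mu_{\theta_h}Q_h^{\theta,\lambda}$. Here only the factor $\mu_{\theta_h}$ involves $\theta_h$. The baseline drops out since $\sum_a\nabla\mu_{\theta_h}(s,a)=0$.
\end{proof}

Value functions at stage $h$ are approximated linearly with features $\phi_h(s)$. Let $\Phi_h$ be the matrix with rows $\phi_h(s)^T$, $s\in S_h$.

\begin{assumption}\label{a2}
Each $\Phi_h$, $0\le h\le H$, has linearly independent columns.
\end{assumption}

\section{The Actor-Critic Algorithm}

\begin{assumption}\label{a3}
The positive sequences $a(n),b(n),c(n)$ are square summable but not summable. Also $b(n)=o(a(n))$ and $c(n)=o(b(n))$.
\end{assumption}

Assumptions~\ref{a1}--\ref{a3} are those of \cite{gb} and hold throughout. Episode $n$ is generated under $\theta(n)$, and we omit $n$ from its states and actions. For $0\le h\le H$ put
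\[
\delta_h(n)=c_h^{\lambda(n)}+v_{h+1}(n)^T\phi_{h+1}(s_{h+1})-v_h(n)^T\phi_h(s_h).
\]
The reward is evaluated along the episode, and the middle term is absent when $h=H$. Let $G(n)$ have blocks $\delta_h(n)\nabla\log\mu_{\theta_h(n)}(s_h,a_h)$, $h<H$. The updates of \cite{gb} are
\begin{align}
v_h(n+1)&=v_h(n)+a(n)\delta_h(n)\phi_h(s_h),\label{critic}\\
\theta(n+1)&=\Gamma\big(\theta(n)+b(n)G(n)\big),\label{actor}\\
\lambda^{(k)}(n+1)&=\big(\lambda^{(k)}(n)-c(n)\,w_0^{(k)}(n)^T\phi_0(s_0)\big)^-.\label{mult}
\end{align}
The constraint critic $w^{(k)}$ follows \eqref{critic} with $w^{(k)}$ and $\tilde g_h^{(k)}$ in place of $v$ and $c_h^{\lambda(n)}$. The maps $(\cdot)^-$ and $\Gamma$ are the nearest point projections onto $[P,0]$ and onto a compact convex set $\Theta=\prod_h\Theta_h$.

\begin{remark}
Convexity of $\Theta$ is not spelled out in \cite{gb}. It is exactly the condition under which nearest points are always unique, so that $\Gamma$ is well defined.
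\end{remark}

\section{Convergence Analysis}

We condition on the initial values. The $\sigma$-field $\mathcal F_n$ generated by episodes $0,\dots,n-1$ is then finite, so no question of measurability or integrability arises. Write $\mathbb E_n=\mathbb E[\,\cdot\,|\mathcal F_n]$. The letter $C$ denotes deterministic constants, while $O(\cdot)$ and $o(\cdot)$ may depend on the sample path.

The symbol $\zeta_n$ denotes any term of the form $N_n+O(a(n)^2)$. Here $N_n$ is $\mathcal F_{n+1}$-measurable, $\mathbb E_nN_n=0$, and $|N_n|\le B_na(n)$ for some $\mathcal F_n$-measurable $B_n$ with $\sup_nB_n<\infty$ almost surely. \emph{The series $\sum\zeta_n$ converges almost surely.} Indeed, for each integer $j$ the martingale $\sum_nN_n1_{\{B_n\le j\}}$ is bounded in $L^2$, and almost every path has $\sup_n B_n\le j$ for some $j$.

The following lemma is a standard level crossing argument.

\begin{lemma}\label{lem}
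Let $\gamma_n>0$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Suppose that real sequences satisfy
\[
x_{n+1}\le x_n-\gamma_nf_n+\zeta_n,
\]
with $f_n$ bounded below and $\sum\zeta_n$ convergent. Let $\ell<u\le\infty$ and $\eta>0$, and suppose that $f_n\ge\eta$ for all large $n$ with $x_n\in(\ell,u)$. If $u=\infty$ or $\liminf x_n<u$, then $\limsup x_n\le\ell$. In every case, therefore, $x_n$ has no limit point in $(\ell,u)$.
\end{lemma}
\begin{proof}
Put $x_n'=x_n+\sum_{j\ge n}\zeta_j$. Then $x_n'-x_n\to0$ and $x'_{n+1}\le x'_n-\gamma_nf_n$. Take $u'=\infty$ if $u=\infty$, and otherwise take $\max(\ell,\liminf x_n)<u'<u$. Let $\ell'\in(\ell,u')$. From some index on, $x'_n$ falls by at least $\eta\gamma_n$ when it lies in $[\ell',u')$, and it never rises by more than $O(\gamma_n)$. So it eventually stays below $u'$. It is below $\ell'$ infinitely often because $\sum\gamma_n=\infty$, and between those times it exceeds $\ell'$ by at most $o(1)$. Now let $\ell'\downarrow\ell$.
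\end{proof}

We begin with the critics. Let $D_h^\theta=\mathrm{diag}(d_h^\theta(s),s\in S_h)$, let $P_h^\theta$ be the transition matrix from $S_h$ to $S_{h+1}$, and let $C_h^{\theta,\lambda}$ be the vector of means of $c^\lambda_h$ given $s_h$. Stacking the stages in \eqref{critic} gives
\[
\mathbb E_n[v(n+1)-v(n)]=a(n)\big(\mathcal C(\theta(n),\lambda(n))-\mathcal A(\theta(n))v(n)\big),
\]
where $\mathcal C_h=\Phi_h^TD_h^\theta C_h^{\theta,\lambda}$, and the only nonzero blocks of $\mathcal A$ are
\[
\mathcal A_{h,h}=\Phi_h^TD_h^\theta\Phi_h,\qquad \mathcal A_{h,h+1}=-\Phi_h^TD_h^\theta P_h^\theta\Phi_{h+1}.
\]
The diagonal blocks are positive definite, so we may define $\Lambda(\theta,\lambda)=\mathcal A(\theta)^{-1}\mathcal C(\theta,\lambda)$. Define $\Xi^{(k)}(\theta)$ likewise, with $\tilde g^{(k)}_h$ in place of $c_h^\lambda$. Back substitution shows that their blocks are the points $\Lambda_h$ and $\Xi_h^{(k)}$ of \cite{gb}.

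By compactness, there is $m>0$ with $\mathcal A_{h,h}\succeq 2mI$ on $\Theta$. Put $\langle x,y\rangle_*=\sum_ht^{2h}x_h^Ty_h$. In the coordinates $t^hx_h$, the diagonal blocks of $\mathcal A$ are unchanged and the others are divided by $t$. We can therefore fix $t$ so large that
\begin{equation}\label{coercive}
\langle x,\mathcal A(\theta)x\rangle_*\ge m\|x\|_*^2\qquad\text{for all $x$ and all }\theta\in\Theta.
\end{equation}

\begin{theorem}\label{th2}
The maps $\Lambda$ and $\Xi^{(k)}$ are Lipschitz on $\Theta\times[P,0]^M$. Almost surely,
\[
v(n)-\Lambda(\theta(n),\lambda(n))\to0,\qquad w^{(k)}(n)-\Xi^{(k)}(\theta(n))\to0\quad(k=1,\dots,M).
\]
This holds for the full algorithm, and also when $\lambda(n)$, $\theta(n)$ or both are held constant.
\end{theorem}
\begin{proof}
The maps are $C^1$, hence Lipschitz on this compact convex set. Stack the $M+1$ differences into a vector $e_n$, use $\langle\cdot,\cdot\rangle_*$ on each of them, and put $\Delta_n=e_{n+1}-e_n$. In one step, the critics move by at most $Ca(n)(1+\|e_n\|_*)$. The pair $(\theta,\lambda)$ moves by at most $Cb(n)(1+\|e_n\|_*)$, and hence so do $\Lambda$ and the $\Xi^{(k)}$. With \eqref{coercive} this gives
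\[
\|\Delta_n\|_*\le Ca(n)(1+\|e_n\|_*),\qquad
\langle e_n,\mathbb E_n\Delta_n\rangle_*\le-ma(n)\|e_n\|_*^2+Cb(n)(1+\|e_n\|_*^2).
\]
Let $x_n=\log(1+\|e_n\|_*^2)$. By concavity of the logarithm,
\[
x_{n+1}-x_n\le\frac{2\langle e_n,\Delta_n\rangle_*+\|\Delta_n\|_*^2}{1+\|e_n\|_*^2}
\le-a(n)\Big(2m\big(1-\exp(-x_n)\big)-C\frac{b(n)}{a(n)}\Big)+\zeta_n .
\]
The noise has the required form because the first fraction is at most $Ca(n)$ in absolute value, however large $e_n$ is. Lemma~\ref{lem}, with any $\ell>0$ and $u=\infty$, gives $x_n\to0$.
\end{proof}

In particular the critics are almost surely bounded. We turn to the actor. Let $\bar G(\theta,\lambda)$ be the mean of $G(n)$ when $\theta(n)=\theta$, $\lambda(n)=\lambda$ and $v(n)=\Lambda(\theta,\lambda)$. This is the approximate gradient of \cite{gb}, and its error $\mathcal E^\theta=\bar G(\theta,\lambda)-\nabla L(\theta,\lambda)$ has blocks $\mathcal E_h^\theta$. Since $G(n)$ is affine in $v(n)$, the actual bias $E_n=\mathbb E_nG(n)-\nabla L(\theta(n),\lambda(n))$ satisfies
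\begin{equation}\label{bias}
\|E_n\|\le\|\mathcal E^{\theta(n)}\|+C\|v(n)-\Lambda(\theta(n),\lambda(n))\|_*=\|\mathcal E^{\theta(n)}\|+o(1).
\end{equation}

The stationary points form the nonempty compact set
\[
\kappa(\lambda)=\{\theta\in\Theta:\langle\nabla L(\theta,\lambda),y-\theta\rangle\le0\text{ for all }y\in\Theta\},
\]
and $\kappa^\epsilon(\lambda)$ is its closed $\epsilon$-neighborhood. The definition in \cite{gb} asks instead that $(\theta_\eta-\theta)/\eta\to0$ as $\eta\downarrow0$, where $\theta_\eta=\Gamma(\theta+\eta\nabla L)$. The two agree. Our condition gives $\theta_\eta=\theta$, and the converse follows by passing to the limit in $\langle\nabla L-(\theta_\eta-\theta)/\eta,\,y-\theta_\eta\rangle\le0$.

\begin{theorem}\label{th3}
Let $\lambda(n)\equiv\lambda$. For each $\epsilon>0$ there is $\delta>0$ such that $\theta(n)\to\kappa^\epsilon(\lambda)$ almost surely whenever $\max_h\sup_\theta\|\mathcal E_h^\theta\|\le\delta$. More precisely:
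\begin{enumerate}
\item[(i)] If the set of critical values $L(\kappa(\lambda),\lambda)$ has empty interior, then one $\delta$ serves for all features, step-sizes and initial values.
\item[(ii)] If $\mathcal E^\theta\equiv0$, then $\theta(n)\to\kappa(\lambda)$ almost surely, whatever the critical values are.
\end{enumerate}
\end{theorem}

\begin{remark}
The first assertion is Theorem 3 of \cite{gb}. There the features are fixed before $\delta$ is chosen, so it follows from (ii): if the error is not identically zero, a small $\delta$ makes the hypothesis void. Part (i) is the more informative reading, in which the features may be improved to meet $\delta$.

The condition in (i) holds when the points of $\kappa(\lambda)$ are local optima, as they are described in \cite{gb}. Each local extreme value is the maximum or minimum over a member of a countable base, so there are only countably many. The condition also holds for $C^\infty$ policies, such as Gibbs policies, on a polytope, by Sard's theorem on each face. We do not claim a feature-independent $\delta$ without it.
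\end{remark}

\begin{proof}
We omit $\lambda$ from the notation. Choose $K>0$, the same for all $\lambda$, such that
\begin{equation}\label{smooth}
L(y)-L(\theta)\le\langle\nabla L(\theta),y-\theta\rangle+K\|y-\theta\|^2\qquad(\theta,y\in\Theta).
\end{equation}
For $\rho\ge K$ and $\theta\in\Theta$, define the Moreau envelope
\[
U_\rho(\theta)=\max_{y\in\Theta}\big[L(y)-\rho\|y-\theta\|^2\big].
\]
It is continuous in $(\rho,\theta)$ and decreases to $L(\theta)$ as $\rho\to\infty$. Moreover,
\begin{equation}\label{gap}
U_\rho(\theta)=L(\theta)\iff\theta\in\kappa.
\end{equation}
The forward implication is the first order condition at the maximizer $y=\theta$, and the reverse one follows from \eqref{smooth}.

Put $R_n(y)=\|\theta(n)-y\|^2$. Projection does not increase the distance to a point of $\Theta$. So for any $\mathcal F_n$-measurable $y\in\Theta$, expanding the square gives
\begin{equation}\label{step}
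R_{n+1}(y)\le R_n(y)-2b(n)\langle\nabla L(\theta(n))+E_n,\,y-\theta(n)\rangle+\zeta_n.
\end{equation}
Let $y$ attain $U_\rho(\theta(n))$. Then $\langle\nabla L(\theta(n)),y-\theta(n)\rangle\ge(U_\rho-L)(\theta(n))$ by \eqref{smooth}. Using the same $y$ as a competitor at time $n+1$, we obtain
\begin{equation}\label{env}
U_\rho(\theta(n+1))\ge U_\rho(\theta(n))+2\rho\, b(n)\big[(U_\rho-L)(\theta(n))-\|E_n\|\operatorname{diam}\Theta\big]+\zeta_n.
\end{equation}

\emph{Part (i).} Let $\theta^*\in\Theta\setminus\kappa$. By \eqref{gap}, the continuous function $\rho\mapsto U_\rho(\theta^*)$ is not constant, so it takes a value outside the compact set $L(\kappa)$. Fix such a $\rho$, and an open interval $I\ni U_\rho(\theta^*)$ whose closure misses $L(\kappa)=U_\rho(\kappa)$. The compact set $U_\rho^{-1}(\bar I)$ misses $\kappa$, so $U_\rho-L\ge3\eta$ on it for some $\eta>0$.

Suppose that $\sup_\theta\|\mathcal E^\theta\|\operatorname{diam}\Theta\le\eta$. By \eqref{bias} and \eqref{env}, Lemma~\ref{lem} applies to $x_n=-U_\rho(\theta(n))$ on the interval $-I$. Hence, almost surely, $\theta(n)$ has no limit point in the neighborhood $U_\rho^{-1}(I)$ of $\theta^*$. Finitely many such neighborhoods cover $\{\theta\in\Theta:\operatorname{dist}(\theta,\kappa)\ge\epsilon\}$. Choose $\delta$ so that $\delta\sqrt H\operatorname{diam}\Theta$ is at most each of the corresponding numbers $\eta$. This choice depends only on $L$, $\Theta$ and $\epsilon$.

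\emph{Part (ii).} It suffices to show that $U_\rho(\theta(n))$ converges almost surely for every large integer $\rho$. To see this, note that $E_n\to0$ and $U_\rho$ is bounded, so \eqref{env} forces $\liminf(U_\rho-L)(\theta(n))=0$. Thus some limit point $\theta^\circ$ lies in $\kappa$. Every limit point $\theta^*$ then has $U_\rho(\theta^*)=U_\rho(\theta^\circ)=L(\theta^\circ)$ for all large integers $\rho$. Letting $\rho\to\infty$ shows that this common value is $L(\theta^*)$, so $\theta^*\in\kappa$ by \eqref{gap}.

To prove the convergence, we place the critic error inside the envelope. Constants below do not depend on $\rho$. Put $T_n(y)=\sigma\|v(n)-\Lambda(y)\|_*^2$. By \eqref{bias} and the Lipschitz property of $\Lambda$, we can fix $\sigma$ so large that
\begin{equation}\label{T}
8\|E_n\|^2\le T_n(\theta(n))\le2T_n(y)+CR_n(y)\qquad(y\in\Theta).
\end{equation}
The mean critic step differs from $-a(n)\mathcal A(\theta(n))(v(n)-\Lambda(y))$ by at most $Ca(n)\sqrt{R_n(y)}$. So \eqref{coercive} and Young's inequality give a constant $C_0$ such that, for $\mathcal F_n$-measurable $y\in\Theta$,
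\begin{equation}\label{Tstep}
T_{n+1}(y)\le T_n(y)-ma(n)X_n(y)+\zeta_n,\qquad\text{where }X_n=T_n-C_0R_n.
\end{equation}
From an index beyond which $ma(n)\le1$, define
\[
\omega_n=\sum_{j\ge n}b(j)\prod_{i=n}^{j-1}(1-ma(i)),\qquad
Y_n=\max_{y\in\Theta}\big[L(y)-\rho R_n(y)-\omega_nX_n(y)\big].
\]
Then $\omega_n=b(n)+(1-ma(n))\omega_{n+1}$. By telescoping, $\omega_n\le\sup_{j\ge n}b(j)/(ma(j))\to0$. Hence $Y_n-U_\rho(\theta(n))\to0$, and it remains to show that $Y_n$ converges.

Let $y$ attain $Y_n$, and evaluate $R_n,T_n,X_n$ at $y$. Put $\rho_n=\rho-C_0\omega_{n+1}$, which lies in $[0,\rho]$ for large $n$. Using $y$ as a competitor at time $n+1$, and then \eqref{Tstep} and \eqref{step}, we get
\begin{align*}
Y_{n+1}-Y_n&\ge b(n)X_n-\rho_n(R_{n+1}-R_n)+\zeta_n\\
&\ge b(n)\big[X_n+2\rho_n\langle\nabla L(\theta(n))+E_n,\,y-\theta(n)\rangle\big]+\zeta_n .
\end{align*}
Comparing $y$ with $\theta(n)$ in the definition of $Y_n$, and using \eqref{smooth} and \eqref{T}, gives
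\[
\langle\nabla L(\theta(n)),y-\theta(n)\rangle\ge(\rho-K)R_n-C\omega_n(R_n+T_n).
\]
Also by \eqref{T},
\[
2\rho_n\|E_n\|\sqrt{R_n}\le\tfrac12\rho^2R_n+2\|E_n\|^2\le\tfrac12\rho^2R_n+\tfrac12T_n+CR_n.
\]
For $\rho\ge2K$, the square bracket is therefore at least
\[
\big(\tfrac12-o(1)\big)T_n+\big(\tfrac12\rho^2-C-o(1)\big)R_n.
\]
For large $\rho$ this is eventually nonnegative. The bounded sequence $Y_n$ is thus eventually nondecreasing up to a convergent series, and so it converges.
\end{proof}

Finally we treat the multipliers. The critics' estimates of the constraint violations and of the Lagrangian are
\[
\hat S^{(k)}(\theta)=\sum_s\beta(s)\,\Xi_0^{(k)}(\theta)^T\phi_0(s),\qquad
\hat L(\theta,\lambda)=\sum_s\beta(s)\,\Lambda_0(\theta,\lambda)^T\phi_0(s).
\]
By linearity, $\hat L(\theta,\lambda)=\hat L(\theta,0)+\langle\lambda,\hat S(\theta)\rangle$. Put $\mathcal D(\lambda)=\max_{\theta\in\Theta}\hat L(\theta,\lambda)$. Let $F$ be the set of $\lambda\in[P,0]^M$ at which the projected direction $-\hat S(\theta)$ vanishes for some $\theta\in\kappa^\epsilon(\lambda)$. As with $\kappa$, this means that
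\begin{equation}\label{F}
\langle\hat S(\theta),\lambda'-\lambda\rangle\ge0\qquad\text{for all }\lambda'\in[P,0]^M.
\end{equation}

\begin{remark}
The definition of $F$ in \cite{gb} has $+\hat S$, whereas its ODE has $-\hat S$. The latter is the intended sign: with zero costs, $M=1$ and $\alpha^{(1)}=1$, we have $\lambda(n)\to0$, while the printed sign gives $F=\{P\}$. Reading ``for all $\theta$'' in place of ``for some $\theta$'' would only shrink $F$, so Section~\ref{example} covers that reading too.
\end{remark}

Theorem 4 of \cite{gb} asserts that $\lambda(n)\to F$ almost surely. Its proof replaces $\theta(n)$ by a function $\theta^{\lambda(n)}$ of the multiplier, and takes $\mathcal D$ as a Lyapunov function for the resulting ODE. Part (i) below makes the premises of these steps explicit. Part (ii) derives them from a uniqueness condition of the kind assumed in \cite[Assumption 8]{kk}.

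Call the critic \emph{exact} if $\mathcal E^\theta=0$ and $\hat L=L$ for all $\theta,\lambda$. By Theorem~\ref{th1}, this holds when every $\Phi_h$ is square, since $\Phi_h\Lambda_h$ is then the true value function.

\begin{theorem}\label{th4}
(i) Suppose that there is a continuous map $\lambda\mapsto\theta^\lambda\in\kappa^\epsilon(\lambda)$ such that $\theta^\lambda$ maximizes $\hat L(\cdot,\lambda)$ over $\Theta$, and that $\hat S(\theta(n))-\hat S(\theta^{\lambda(n)})\to0$ almost surely. Then $\lambda(n)\to F$ almost surely.

(ii) Suppose that the critic is exact and that each $\kappa(\lambda)$ is a single point $\theta^\lambda$. Then the hypotheses of (i) hold, and $\theta(n)-\theta^{\lambda(n)}\to0$ almost surely.
\end{theorem}
\begin{proof}
(i) Since $\theta^\lambda$ is a maximizer,
\begin{equation}\label{sub}
\langle\hat S(\theta^\lambda),\lambda-\lambda'\rangle=\hat L(\theta^\lambda,\lambda)-\hat L(\theta^\lambda,\lambda')\ge\mathcal D(\lambda)-\mathcal D(\lambda').
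\end{equation}
Let $Z$ be the set of minimizers of $\mathcal D$ on $[P,0]^M$. For $\lambda\in Z$ and $\lambda_\eta=\lambda+\eta(\lambda'-\lambda)$, apply \eqref{sub} to the pair $\lambda_\eta,\lambda$. This gives $\langle\hat S(\theta^{\lambda_\eta}),\lambda'-\lambda\rangle\ge0$, and letting $\eta\downarrow0$ gives \eqref{F}. Thus $Z\subset F$.

Put $x_n=\operatorname{dist}(\lambda(n),Z)^2$. By Theorem~\ref{th2} and the hypothesis, the mean direction in \eqref{mult} is $-\hat S(\theta^{\lambda(n)})+o(1)$. Expand the square as in \eqref{step}, about a point of $Z$ nearest to $\lambda(n)$. By \eqref{sub},
\[
x_{n+1}\le x_n-2c(n)\big[\mathcal D(\lambda(n))-\min\mathcal D-o(1)\big]+\zeta_n.
\]
By compactness, Lemma~\ref{lem} applies with any $\ell>0$ and $u=\infty$. Hence $x_n\to0$.

(ii) Maximizers are stationary, so $\theta^\lambda$ is the unique maximizer of $L(\cdot,\lambda)$. By compactness it is continuous in $\lambda$. Restore the argument $\lambda$ in $U_K$. The functions $\mathcal D-U_K$ and $U_K-L$ are continuous and nonnegative, and each vanishes exactly where $\theta=\theta^\lambda$.

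Put $x_n=\mathcal D(\lambda(n))-U_K(\theta(n),\lambda(n))$. Both terms are Lipschitz in $\lambda$, which moves by $O(c(n))=o(b(n))$. So \eqref{env}, applied at step $n$ with $\lambda=\lambda(n)$, gives
\[
x_{n+1}\le x_n-2Kb(n)\big[(U_K-L)(\theta(n),\lambda(n))-o(1)\big]+\zeta_n.
\]
Lemma~\ref{lem} and compactness give $x_n\to0$, and hence $\theta(n)-\theta^{\lambda(n)}\to0$.
\end{proof}

\begin{remark}
In case (ii), let $\lambda$ be a limit point with no coordinate equal to $P$. Then \eqref{F} with $\theta=\theta^\lambda$ says that $\theta^\lambda$ is feasible and that $J(\theta^\lambda)=L(\theta^\lambda,\lambda)$. Every feasible $\theta\in\Theta$ has $J(\theta)\le L(\theta,\lambda)\le J(\theta^\lambda)$. Thus $\theta^\lambda$ is a constrained optimum over $\Theta$.
\end{remark}

\section{A Counterexample}\label{example}

We now show that Assumptions~\ref{a1}--\ref{a3} do not imply $\lambda(n)\to F$, even with an exact critic. Primal-dual methods are known to oscillate \cite{reload}. Our example is modeled on van der Pol's relaxation oscillator \cite{vdp}, whose oscillation survives the separation of timescales.

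Take $H=M=1$, one state, $\phi_0=\phi_1=1$, $\Theta=[-1,1]$, $\alpha^{(1)}=2$ and any $P<-3$. The terminal reward and cost are zero, and there are three actions:
\[
\begin{array}{l|ccc}
\text{probability}&(2+\theta)/8&(1+\theta^2)/8&(5-\theta-\theta^2)/8\\\hline
\text{reward}&16&4&0\\
\text{cost}&8&0&0
\end{array}
\]
These formulas are used for $|\theta|\le3/2$, and are extended to smooth positive probabilities on $\mathbb R$. The constraint is strictly feasible. Writing $\nu=\lambda+2$, we have
\[
\hat S(\theta)=\theta,\qquad\nabla L(\theta,\lambda)=\theta+\nu.
\]
Thus $\kappa(\lambda)\subset\{-1,1,-\nu\}$, $\kappa(0)=\{1\}$ and $\kappa(P)=\{-1\}$. Fix $\epsilon<1/10$. By \eqref{F}, every point of $F$ has $|\nu|\le\epsilon$.

Start at $\theta(0)=1$ and $\lambda(0)=0$, with the critics at their targets $\Lambda$ and $\Xi$. For $0<\tau\le1/2$, use
\[
a(n)=\tau(n+1)^{-0.6},\qquad b(n)=\tau^2(n+1)^{-0.8},\qquad c(n)=\tau^3(n+1)^{-1}.
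\]

\begin{proposition}
The probability that $\lambda(n)\to F$ tends to $0$ as $\tau\to0$.
\end{proposition}
\begin{proof}
Each critic update is a convex combination of bounded quantities, so all iterates are bounded uniformly in $n$ and $\tau$. Also $w_1(n)\equiv-2$. Since the score function has mean zero,
\[
w_0(n+1)=(1-a(n))w_0(n)+a(n)(\theta(n)+N_n),\qquad G(n)=\theta(n)+\nu(n)+N_n',
\]
with uniformly bounded martingale differences $N_n,N_n'$. Put
\[
e_n=w_0(n)-\theta(n),\quad\mathcal M_n=\sum_{j<n}a(j)N_j,\quad\mathcal M_n'=\sum_{j<n}2b(j)(\theta(j)+\nu(j))N_j'.
\]
By Doob's maximal inequality, $\sup_n|\mathcal M_n|$ and $\sup_n|\mathcal M'_n|$ tend to $0$ in probability as $\tau\to0$. Moreover $e_0=0$ and
\[
e_{n+1}-\mathcal M_{n+1}=(1-a(n))(e_n-\mathcal M_n)-a(n)\Big(\mathcal M_n+\frac{\theta(n+1)-\theta(n)}{a(n)}\Big),
\]
so $\sup_n|e_n|\le2\sup_n|\mathcal M_n|+C\tau$. With probability tending to $1$, therefore, $|e_n|\le1/4$ and $|\mathcal M'_n|\le1/50$ for all $n$. We work on this event.

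Let $V_n$ be the value of $(\theta+\nu)^2+\nu^2$ at time $n$, so that $V_0=13$. If $V_n\le1/4$, then $|\theta(n)|\le1/\sqrt2$ and $|\nu(n)|\le1/2$. Take $\tau$ so small that neither projection acts at such a step, and that $|V_{n+1}-V_n|\le1/50$ at every step. When $1/8\le V_n\le1/4$, convexity and $b(n)\ge2c(n)$ give, with $\theta,\nu$ taken at time $n$,
\begin{align*}
V_{n+1}-V_n-(\mathcal M'_{n+1}-\mathcal M'_n)&\ge2b(n)(\theta+\nu)^2-2c(n)(\theta+e_n)(\theta+2\nu)\\
&\ge2c(n)\big(V_n-|e_n|\sqrt{2V_n}\big)\ge0.
\end{align*}
Suppose that $V_n$ falls below $1/8$ for the first time at step $n$. Summing from its last entry into $[1/8,1/4]$ gives $V_n\ge1/4-3/50>1/8$, a contradiction. Hence $V_n\ge1/8$ for all $n$.

If $\lambda(n)\to F$, then eventually $|\nu(n)|\le1/10$, and $V_n\ge1/8$ forces $|\theta(n)|\ge1/5$. The increments of $\theta(n)$ tend to zero, so its sign is eventually constant. By Theorem~\ref{th2}, $e_n\to0$ almost surely. Thus $\lambda(n)$ eventually moves in one direction by at least $c(n)/10$ per step. This is impossible, since $\sum c(n)=\infty$.
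\end{proof}

The maximizer of $L(\cdot,\lambda)$ in this example jumps from $-1$ to $1$ at $\lambda=-2$. The continuous map required in Theorem~\ref{th4} therefore does not exist.

\section{Conclusions}

We analyzed the algorithm of Guin and Bhatnagar with one scalar lemma and three potentials: the logarithm of the critic error, the Moreau envelope of the Lagrangian, and the squared distance to the dual minimizers. This proves their critic and actor theorems directly. Their multiplier theorem needs a further hypothesis, as our example shows, and we proved it under one. We have not settled whether the tolerance in Theorem~\ref{th3} can be made independent of the features when the critical values fill an interval.

\end{document}
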